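\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\wt}{\widetilde}

\title{Sharp limits on recovering the joint queue and server content distribution from its marginals: $BMAP/G^{(a,b)}_n/1$}
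\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch-service queues with batch-size-dependent service are commonly analyzed through the joint distribution of queue and server content. This paper determines how far that bivariate description can be reduced to univariate ones. The arrivals form a known $m$-phase batch Markovian arrival process (BMAP) with groups of at most $K$ customers, the embedded chain is irreducible, and all distributions record the arrival phase. Put $\kappa=2m$ if $K=1$ and $\kappa=m(K+1)+1$ if $K\ge2$. If $b-a+1>\kappa$, every queue with phase-type service has a phase-type twin with the same queue length, system length and server content distributions and a different joint distribution. The bound is sharp: if $b-a+1\le\kappa$, then for any fixed phase-type service and almost every stable BMAP, these marginals determine all the service time distributions among those with meromorphic transforms. For every BMAP with $b-a>m(K+1)$, we also construct twins with general service whose joint distributions at arbitrary epoch are at total variation distance at least $1-\rho-\varepsilon$, where $\rho$ is the traffic intensity. For Poisson arrivals and large $b$, the distance can be brought arbitrarily close to $1$ at both departure and arbitrary epochs.
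\end{abstract}

\section{Introduction}
Traffic that arrives in correlated groups is often modeled by the batch Markovian arrival process (BMAP), see Lucantoni \cite{Luc}. If the server also works in batches, and the service time depends on the size of the batch, then the occupancy of the system has two components: the number of waiting customers and the number in service. Their joint distribution is considerably more laborious to obtain than the queue length distribution alone.

The general bulk service $(a,b)$ rule with batch-size-dependent service goes back to Neuts \cite{Neuts}. Joint distributions under correlated arrivals were studied by Claeys et al.\ \cite{Claeys} in discrete time and by Banerjee et al.\ \cite{Ban} for a finite buffer. Pradhan and Gupta \cite{PG} treated the infinite-buffer $BMAP/G^{(a,b)}_n/1$ queue. They derived a univariate vector generating function (VGF) for the queue length and a bivariate VGF for queue and server content. From the latter they extracted the joint distribution, and summed it to get three marginals: queue length, system length and server content. Later work covers discrete time (Gupta et al.\ \cite{GKP}), vacations with optional service (Verma and Pradhan \cite{VP}) and unlimited batches with additive service times (Takine \cite{Tak}). In all these papers the service time distributions are given.

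On the other hand, many stationary distributions can be obtained from one another. For examples, see the invariance relation of Kim et al.\ \cite{KCC} and the balance equations of Boon et al.\ \cite{BBKM}. In the $M/G/1$ queue with known arrival rate, the Pollaczek--Khinchine formula even recovers the service time distribution from the queue length distribution at departures. Asanjarani et al.\ \cite{ANT} survey inverse problems for queues, and Ram\'irez-Cobo et al.\ \cite{RLW} study the effect of equivalent arrival representations on the $MAP_2/G/1$ queue.

It is therefore natural to ask whether the analysis of \cite{PG} can be simplified by a relation that gives the joint distribution from its marginals and the BMAP, without further use of the service time distributions. We know of no earlier answer, even for Poisson arrivals. Arbitrary arrays are of course not determined by their row, column and diagonal sums. The arrays with zero sums are the switching components of discrete tomography, see Hajdu and Tijdeman \cite{HT}. Here, however, both arrays must be stationary distributions of queues with the same input, and the answer turns out to depend on that input.

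Let $k=b-a+1$ be the number of admissible batch sizes. Let the BMAP have $m$ phases and groups of at most $K$ customers, and put
\begin{equation}\label{kappa}
\kappa_1=\min(mK,\,m+1),\qquad
\kappa_2=mK+\kappa_1=\begin{cases}2m,&K=1,\\ m(K+1)+1,&K\ge2.\end{cases}
\end{equation}
We assume that the embedded chain is irreducible and, as in the VGFs of \cite{PG}, we record the phase in every distribution. Our contributions are the following.
($i$)~If $k>\kappa_2$, the three marginals never determine the joint distribution of a queue with phase-type (PH) service. If $k>\kappa_1$, the queue length and server content marginals never do.
($ii$)~Both thresholds are exact. Fix service time distributions with meromorphic transforms. For almost every stable BMAP they are determined within that class by the queue length distribution if $k\le\kappa_1$, and by the queue and system length distributions if $k\le\kappa_2$.
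($iii$)~For every BMAP with $b-a>m(K+1)$, suitable general service times give identical marginals and joint distributions at arbitrary epoch whose total variation distance is at least $1-\rho-\varepsilon$. For Poisson arrivals and large $b$ we obtain $1-\varepsilon$, at departure epoch as well.

The model is described in the next section, and Section \ref{sec3} reduces equality of marginals to linear equations. Sections \ref{sec4}, \ref{sec5} and \ref{sec6} prove ($i$), ($ii$) and ($iii$), respectively. Section \ref{sec7} gives numerical examples and is followed by the conclusion.

\section{Model description and preliminaries}\label{sec2}
\begin{itemize}
\item \textbf{Arrival process:} The BMAP has $m\times m$ rate matrices $\D_i$, $i\ge0$, where $\D_i$ governs the transitions that bring $i$ customers. Put $\D(z)=\sum_i\D_iz^i$. The generator $\D=\D(1)$ is irreducible, with stationary vector $\overline\bpi$. The arrival rate $\lambda^*=\overline\bpi\sum_ii\D_i\be$ is positive and finite, where $\be$ is a column of ones. For $|z|<1$ the eigenvalues of $\D(z)$ have negative real parts, so $\D(z)$ is invertible. Define $\bP(n,t)$ by $\sum_n\bP(n,t)z^n=e^{\D(z)t}$, and put
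\[\chi(\theta)=\det(\theta\I+\D).\]
This polynomial has a simple zero at $0$.

\item \textbf{Service discipline:} Fix $1\le a<b$. A free server waits until the queue length $n$ is at least $a$, and then takes $\min(n,b)$ customers. We call a batch of size $b$ \emph{full} and a smaller one \emph{partial}.

\item \textbf{Service process:} A batch of size $r$ needs an independent time $T_r>0$ with distribution $S_r$ and finite mean $s_r$. We call $S=(S_a,\dots,S_b)$ a \emph{family} if $\rho=\lambda^*s_b/b<1$. For a finite signed measure $\delta$, let $\wt\delta(\theta)$ be its Laplace--Stieltjes transform (L.-S.T.), so that $\wt\delta(-\D(z))=\int e^{\D(z)t}\delta(dt)$. A family is \emph{meromorphic} if every $\wt S_r$ extends meromorphically to $\mathbb C$. This includes both classes computed in \cite{PG}, namely rational L.-S.T.\ and deterministic service.

\item \textbf{Standing assumption:} The Markov chain of queue length and phase just after departures is irreducible on $\{0,1,\dots\}\times\{1,\dots,m\}$. This property does not depend on $S$, since each entry of $\bP(n,t)$ is positive either for all $t>0$ or for none. As $\rho<1$, the chain has a stationary distribution $\bpsi^+(n)$, $n\ge0$, which is unique and positive.

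\item \textbf{Joint and marginal distributions:} Let $\bPi^+(z,y)$ and $\bPi(z,y)$ be the stationary row VGFs at departure and arbitrary epoch. The components correspond to phases, $z$ marks the queue length, and $y$ marks the size of the departing batch or of the batch in service ($0$ for an idle server). Evaluating them at $(z,1)$, $(z,z)$ and $(1,y)$ gives the \emph{queue length}, \emph{system length} and \emph{server content} marginals. We write $\bPsi^+(z)=\bPi^+(z,1)$.
\end{itemize}

Two families are always compared under the same BMAP and the same $(a,b)$. They are \emph{weak twins} if they have the same means $s_r$ and, at each of the two epochs, the same queue length and server content marginals but different joint distributions. They are \emph{twins} if their system length marginals also agree at both epochs. Pre-arrival vectors are arbitrary epoch vectors multiplied by a fixed matrix \cite[Section 6]{PG}, so the same marginals then agree at pre-arrival epoch too.

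\section{Governing equations for two service families}\label{sec3}
In this section we write the stationary equations in a form that is linear in the service time distributions once $\bpsi^+$ is known. Define
\begin{align*}
\bx(n)&=\Big(\bpsi^+(n)+\sum_{i<n}\bx(i)\D_{n-i}\Big)(-\D_0)^{-1},&&0\le n<a,\\
\bv_n&=\bpsi^+(n)+\sum_{i<a}\bx(i)\D_{n-i},&&n\ge a.
\end{align*}
Thus $\bx(n)$ is the mean idle time per departure spent with $n$ customers waiting, and $\bv_n$ is the probability vector that $n$ customers are present when a service starts. Put
\[
\X(z)=\sum_{n<a}\bx(n)z^n,\qquad \bu_r(z)=\bv_r\quad(a\le r<b),\qquad \bu_b(z)=\sum_{n\ge0}\bv_{n+b}z^n .
\]
These vectors depend on $S$ only through $\bpsi^+$. With $\A^{(r)}(z)=\wt S_r(-\D(z))$ we have
\begin{align}
\sum_{r=a}^bz^r\bu_r(z)&=\bPsi^+(z)+\X(z)\D(z),\label{start}\\
\bPi^+(z,y)&=\sum_{r=a}^by^r\bu_r(z)\A^{(r)}(z),\label{dep}\\
\bPi(z,y)&=\sigma\X(z)+\sigma\sum_{r=a}^by^r\bu_r(z)\int_0^\infty e^{\D(z)t}S_r(t,\infty)\,dt,\label{arb}
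\end{align}
where $\sigma=\big(\X(1)\be+\sum_rs_r\bu_r(1)\be\big)^{-1}$ is the rate of batch departures. Equation \eqref{start} restates the definitions. Equation \eqref{dep} follows by conditioning on the start of the service, and appears in other notation in \cite[Section 4.1]{PG}. At $y=1$ it is the balance equation of the embedded chain. Equation \eqref{arb} follows from the Markov renewal reward theorem. Eliminating $\bPsi^+$ from the first two equations gives
\begin{equation}\label{ub}
\bu_b(z)\big[z^b\I-\A^{(b)}(z)\big]=\sum_{r=a}^{b-1}\bv_r\big[\A^{(r)}(z)-z^r\I\big]+\X(z)\D(z).
\end{equation}
The determinant of the matrix on the left is not identically zero. Indeed, as $z\uparrow1$ only the Perron eigenvalue of $\A^{(b)}(z)$ tends to $1$, and its derivative at $1$ is $b\rho\ne b$.

Now let $S$ and $S'$ be families, let $\delta_r=S'_r-S_r$, and let the $\bu_r$ belong to $S$. We consider the following identities for $|z|<1$:
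\begin{align}
\sum_{r=a}^b\bu_r(z)\,\wt\delta_r(-\D(z))&=\mathbf 0,\label{Q}\\
\sum_{r=a}^bz^{r-a}\bu_r(z)\,\wt\delta_r(-\D(z))&=\mathbf 0.\label{L}
\end{align}

\begin{lemma}\label{lem1}
The families $S$ and $S'$ have the same $\bPsi^+(z)$ if and only if \eqref{Q} holds. If they have the same $\bPsi^+(z)$ and the same $\bPi(z,z)$, then \eqref{L} holds as well.
\end{lemma}
\begin{proof}
Identity \eqref{Q} says that the stationary distribution for $S$ satisfies the balance equation for $S'$. This proves the first claim. In the second, the two families share $\X$ and all $\bu_r$. They also share $\sigma$, because $\bPi(0,0)=\sigma\bx(0)$ and $\bx(0)\neq\mathbf 0$. Since $\delta_r$ has total mass zero,
\begin{equation}\label{tail}
\Big(\int_0^\infty e^{\D(z)t}\delta_r(t,\infty)\,dt\Big)\D(z)=\wt\delta_r(-\D(z)).
\end{equation}
Subtract the two versions of \eqref{arb} at $y=z$, multiply by $\D(z)$ and divide by $z^a$.
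\end{proof}

\begin{lemma}\label{lem2}
Let $S'\ne S$. Suppose that each $|\delta_r|$ has an exponential moment, and that each $\wt\delta_r(\theta)/(\theta\chi(\theta))$ is analytic in a neighbourhood of $\Re\theta\ge0$. If \eqref{Q} holds, then $S$ and $S'$ are weak twins. If \eqref{L} also holds, they are twins.
\end{lemma}
\begin{proof}
The Laplace transform of $\delta_r(t,\infty)$ is $-\wt\delta_r(\theta)/\theta$, an analytic multiple of $\chi(\theta)$. The Cayley--Hamilton theorem gives $\int_0^\infty e^{\D t}\delta_r(t,\infty)\,dt=\mathbf 0$. Multiplying by $\be$ shows that the means agree, and multiplying by $\D$ shows that $\wt\delta_r(-\D)=\mathbf 0$. By Lemma \ref{lem1} the families share $\X$, $\bu_r$ and $\sigma$. So the server content marginals agree, by \eqref{dep} and \eqref{arb}. The same equations and \eqref{tail} show that \eqref{Q} makes the queue length marginals agree, and \eqref{L} the system length marginals.

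Choose $r$ with $\delta_r\ne0$. For $0<z<1$, let $-\alpha(z)$ be the Perron eigenvalue of $\D(z)$, with right eigenvector $\xi(z)>0$. The function $\alpha$ is continuous and positive and tends to $0$ as $z\uparrow1$, so its range contains an interval. The coefficients of $y^r$ in the differences of \eqref{dep} and \eqref{arb}, multiplied by $\xi(z)$, are
\[
\bu_r(z)\xi(z)\,\wt\delta_r(\alpha(z))\qquad\text{and}\qquad-\sigma\,\bu_r(z)\xi(z)\,\wt\delta_r(\alpha(z))/\alpha(z).
\]
Neither vanishes identically, because $\bu_r(z)\xi(z)>0$.
\end{proof}

\section{Queues with identical marginal distributions}\label{sec4}
This section has two purposes: (i) to find polynomial solutions of \eqref{Q} and \eqref{L}, and (ii) to turn them into PH service time distributions. Arriving groups may be unbounded here. Let $h$ be the rank of the block Hankel matrix
\[\mathcal H=(\D_{i+j-1})_{i,j\ge1}.\]
By Kronecker's theorem, $h$ is finite exactly when $\D(z)$ is rational. If groups have at most $K$ customers, then $h\le mK$.

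\subsection{Polynomial relations}
A vector of real polynomials $(p_a,\dots,p_b)$ is a \emph{weak relation} if \eqref{Q} holds with $p_r$ in place of $\wt\delta_r$. It is a \emph{relation} if \eqref{L} holds too.

\begin{lemma}\label{lem3}
Let $h<\infty$.
\begin{enumerate}
\item[(a)] If $b-a>m$, there is a nonzero weak relation. If $b-a>m+h$, there is a nonzero relation of degree at most $mb$ with $p_b=0$.
\item[(b)] Suppose that all $\wt S_r$ are rational. There is a nonzero weak relation if $k>h$, and a nonzero relation if $k>2h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_{c,N}$ be the real span of the functions $\mathbf w(z)\D(z)^i$, where $0\le i\le N$ and $\mathbf w(z)=\sum_{n\le c}\mathbf w_nz^n$ is a polynomial row vector. The coefficients of $z^{c+1},z^{c+2},\dots$ in $\mathbf w(z)\D(z)$ form the sequence $(\mathbf w_c,\dots,\mathbf w_0,\mathbf 0,\dots)\mathcal H$. Hence $V_{c,1}=V_{c,0}+W$ for a space $W$ of dimension at most $h$. Since $V_{c,N+1}=V_{c,0}+V_{c,N}\D(z)$, induction gives $V_{c,N}=V_{c,0}+\sum_{i<N}W\D(z)^i$. Therefore
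\begin{equation}\label{dim}
\dim V_{c,N}\le m(c+1)+hN .
\end{equation}

(a) If $b-a>m$, a linear dependence among $\bv_a,\dots,\bv_{b-1}$ is a weak relation. Now let $b-a>m+h$, and take $p_b=0$ and $\deg p_r\le N=mb$. There are at least $(m+h+1)(N+1)$ unknown coefficients. The identity $\sum_{r<b}p_r(\theta)\bv_r=\mathbf 0$ implies \eqref{Q} and imposes $m(N+1)$ linear conditions. The left side of \eqref{L} lies in $V_{b-1,N}$, so its vanishing imposes at most $mb+hN$ further conditions. The unknowns outnumber the conditions by at least $h+1$.

(b) By \eqref{ub}, $\bu_b(z)$ is rational. Multiply \eqref{Q} and \eqref{L} by a scalar common denominator of its components. For $\deg p_r\le N$, both left sides then lie in $V_{c,N}$, with $c$ independent of $N$. For large $N$, the number $k(N+1)$ of unknowns exceeds the bound \eqref{dim} if $k>h$, and twice that bound if $k>2h$.
\end{proof}

\subsection{Construction of phase-type twins}
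We use the characterization of O'Cinneide \cite{OC}. A distribution on $(0,\infty)$ with rational L.-S.T.\ is PH if and only if it has a continuous positive density on $(0,\infty)$ and its L.-S.T.\ has a unique pole of maximal real part.

\begin{theorem}\label{thm1}
Let $\D(z)$ be rational and let $S$ be any PH family. If $k>\min(h,m+1)$, then $S$ has a PH weak twin. If $k>h+\min(h,m+1)$, then $S$ has a PH twin. In particular, when groups have at most $K$ customers, these conclusions hold for $k>\kappa_1$ and $k>\kappa_2$, respectively.
\end{theorem}
\begin{proof}
Lemma \ref{lem3} provides a nonzero weak relation $(p_r)$ in the first case and a nonzero relation in the second. By uniformization, for large $\nu$ the density $f_r$ of each $S_r$ is $e^{-\nu t}$ times a nonzero power series with nonnegative coefficients. Thus $f_r(t)\ge c\,t^{n_r}e^{-\nu t}$ for some $c>0$ and integers $n_r\ge0$. Define
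\[
\wt\delta_r(\theta)=\varepsilon\,p_r(\theta)\,\frac{\theta\chi(\theta)}{(\theta+\nu+1)^M}.
\]
For large $M$, the measure $\delta_r$ has density $\varepsilon e^{-(\nu+1)t}$ times a polynomial divisible by $t^{n_r}$. For small $\varepsilon>0$ this density is at most $f_r/2$ in absolute value. Since $\theta^2$ divides $\theta\chi(\theta)$, the mass and mean of $\delta_r$ are zero.

Hence the measures $S'_r=S_r+\delta_r$ form a family with positive densities. The dominant pole of $\wt S_r$ is at least $-\nu$, so it remains the unique dominant pole of $\wt S'_r$, and $S'_r$ is PH. Finally, the $\wt\delta_r$ are the $p_r$ multiplied by a common function. They therefore satisfy \eqref{Q}, and in the second case also \eqref{L}. Lemma \ref{lem2} completes the proof.
\end{proof}

\begin{remark}
For single arrivals, $h=\operatorname{rank}\D_1$. A PH renewal process has $h=1$, so three batch sizes already give twins, however many phases there are. Any higher threshold for single arrivals thus needs $\D_1$ of rank at least two.
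\end{remark}

\section{Determination of the joint distribution below the threshold}\label{sec5}
We now show that $\kappa_1$ and $\kappa_2$ cannot be lowered. Fix $m$, $K$, $(a,b)$ and distributions $S_a,\dots,S_b$ with meromorphic L.-S.T. Let $\Theta$ be the set of BMAPs $(\D_0,\dots,\D_K)$ with $\rho<1$ in which all entries, other than the diagonal of $\D_0$, are positive. With these entries as coordinates, $\Theta$ is open. It is also connected, because multiplying all rates by a small constant moves any compact path in the positive orthant into $\Theta$. The embedded chain is irreducible and aperiodic throughout $\Theta$.

\begin{theorem}\label{thm2}
There is an open dense set $\Theta_0\subset\Theta$ of full Lebesgue measure on which the following statements hold.
\begin{enumerate}
\item[(a)] If $k\le\kappa_1$, no other meromorphic family has the same $\bPsi^+(z)$ as $S$.
\item[(b)] If $k\le\kappa_2$, no other meromorphic family has the same $\bPsi^+(z)$ and $\bPi(z,z)$ as $S$.
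\end{enumerate}
On a nonempty open subset of $\Theta_0$, both statements hold against all other families, meromorphic or not.
\end{theorem}

The proof reduces uniqueness to a rank condition, shows that this condition is analytic in the BMAP, and verifies it at one point.

\subsection{A rank condition}
We use the companion linearization of a matrix polynomial, see Gohberg et al.\ \cite{GLR}. Let $\D_K$ be invertible and $\theta>0$. Let $\Z$ be the $mK\times mK$ matrix with identity blocks on the block superdiagonal, last block row
\[-\D_K^{-1}\,[\,\D_0+\theta\I,\ \D_1,\ \dots,\ \D_{K-1}\,],\]
and zeros elsewhere. Its eigenvalues are the roots $\zeta$ of $\det(\theta\I+\D(\zeta))=0$. Its right eigenvectors are the stacked columns $\widehat\xi=(\xi;\zeta\xi;\dots;\zeta^{K-1}\xi)$ with $\D(\zeta)\xi=-\theta\xi$. Put $\bE=[\I,\mathbf 0,\dots,\mathbf 0]$ and $\Delta=\det(\Z^b-\wt S_b(\theta)\I)$. When $\Delta\ne0$, define $\U_r=\bv_r\bE$ for $r<b$ and
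\[
\U_b=\Big[\sum_{r=a}^{b-1}\bv_r\bE\big(\wt S_r(\theta)\I-\Z^r\big)-\theta\sum_{n<a}\bx(n)\bE\Z^n\Big]\big(\Z^b-\wt S_b(\theta)\I\big)^{-1}.
\]
Then
\begin{equation}\label{Ub}
\U_b\widehat\xi=\frac{\sum_{r=a}^{b-1}\big(\wt S_r(\theta)-\zeta^r\big)\bv_r\xi-\theta\X(\zeta)\xi}{\zeta^b-\wt S_b(\theta)} .
\end{equation}
So $\U_r\widehat\xi=\bu_r(\zeta)\xi$ for every $r$, whenever \eqref{ub} can be evaluated at $\zeta$.

Let $\R_1$ be the matrix with the $k$ rows $\U_r$, and $\R_2$ the matrix with the $k$ rows $(\U_r,\U_r\Z^{r-a})$. For $i=1,2$, we call a pair consisting of a BMAP and a number $\theta>0$ \emph{$i$-regular} if $\D_K$ is invertible, $\Z$ has distinct eigenvalues, $\Delta\neq0$ and $\R_i$ has rank $k$.

\subsection{Analytic dependence on the arrival process}
Each $\wt S_r$ is bounded on $(0,\infty)$, so $0$ is not a pole. The abscissa of convergence of the transform of a positive measure is a singular point, and hence each $S_r$ has an exponential moment.

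We need two standard facts \cite[Theorems 14.3.7 and 16.0.1]{MT}. Suppose that a transition matrix $\mathcal P$ and a function $V\ge1$ satisfy $\mathcal PV\le\beta V+C$ with $\beta<1$. Then the stationary mean of $V$ is at most $C/(1-\beta)$. If the chain is irreducible and aperiodic, and $\mathcal PV\le\beta V$ outside a finite set, then $\mathcal P^n$ converges geometrically in the $V$-weighted operator norm.

\begin{lemma}\label{lem4}
The vectors $\bv_r$ and $\bx(n)$ are real-analytic on $\Theta$.
\end{lemma}
\begin{proof}
Fix a point of $\Theta$, with stationary distribution $\psi^\circ$. Since $\rho<1$, the Perron eigenvalue of $\A^{(b)}(\gamma)$ is less than $\gamma^b$ for $\gamma>1$ close to $1$. If $\xi$ is its Perron vector, a multiple of $V(n,j)=\gamma^n\xi_j$ satisfies the drift conditions above. Hence $I-\mathcal P+\mathbf 1\psi^\circ$ is invertible on the row sequences with norm $\sum_{n,j}|\psi_j(n)|\gamma^n$.

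Give matrix power series the submultiplicative norm $\max_i\sum_{n,j}|(\mathbf B_n)_{ij}|\gamma^n$. In this norm $\|e^{\D(z)t}\|\le e^{ct}$, where $c$ is as small as we wish if $\gamma$ is close to $1$ and the rates lie in a small complex neighbourhood of the fixed point. By the exponential moments, each $\A^{(r)}$ is holomorphic in the rates, and therefore so is the operator $\mathcal P$. For nearby real rates the stationary distribution is $\psi^\circ(I-\mathcal P+\mathbf 1\psi^\circ)^{-1}$, which is analytic.
\end{proof}

\subsection{A regular point in light traffic}
\begin{lemma}\label{lem5}
Let $i\in\{1,2\}$ and $k\le\kappa_i$. Then $\Theta\times(0,\infty)$ contains an $i$-regular pair.
\end{lemma}
\begin{proof}
We first treat $m$ separate queues with compound Poisson input, and then join them by slow switching of the phase.

\smallskip\noindent\textbf{Step 1: the separate queues.}
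Let $\ell_j=2j-1$ for $1\le j\le m$, and let $\tau\downarrow0$. Put $\eta=0$ if $K=1$ and $\eta=\tau^{K(b+1)}$ if $K\ge2$. The $j$th queue has input
\[d_j(z)=\tau\ell_j(z-1)+\tau\eta(z^K-1).\]
With $\beta_n=\mathbb E[T_a^n]/n!>0$, we claim that its probabilities $v^{(j)}_n$ satisfy
\begin{equation}\label{light}
v^{(j)}_a\to1,\qquad v^{(j)}_n=(\tau\ell_j)^n(\beta_n+o(1))\quad(a<n\le b),\qquad\sum_{n>b}v^{(j)}_n=O(\tau^{b+1}).
\end{equation}
Take $\gamma=c/\tau$, with $c>0$ so small that $\mathbb Ee^{T_rd_j(\gamma)}\le2$ for all $r$ and small $\tau$. When $K\ge2$, an idle period contains the arrival of a group of size $K$ with probability at most $a\eta$, and fewer than $K$ customers are then left waiting. So $V(n)=\gamma^n$ satisfies
\[\mathcal PV(n)\le2(1+\gamma^{n-b}+a\eta\gamma^K)\le V(n)/2+4 .\]
Its stationary mean is at most $8$. Hence a departure leaves at least $n$ customers with probability $O(\tau^n)$. This gives the first and third claims in \eqref{light}.

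For $n\le b$, exactly $n$ customers arrive during $T_r$ with probability $(\tau\ell_j)^n(\mathbb E[T_r^n]/n!+o(1))$. The balance equation now gives $\psi^+(n)=(\tau\ell_j)^n(\beta_n+o(1))$. Since $v^{(j)}_n=\psi^+(n)+O(\eta)$ for $n>a$, the second claim follows.

\smallskip\noindent\textbf{Step 2: the rank.}
Form $\Z$ and $\R_i$ from $\D^\circ(z)=\operatorname{diag}(d_j(z))$ and $\theta=\tau(1+\eta)$, taking the $j$th components of $\bv_r$ and $\bx(n)$ from the $j$th queue. The eigenvalues belonging to phase $j$ are the roots of
\[1-\ell_j+\ell_j\zeta+\eta\zeta^K=0,\]
and $\xi$ is the $j$th unit vector. One root $\zeta_j$ tends to $1-1/\ell_j$, and $\zeta_1=0$ exactly. If $K\ge2$, the other roots are large. They have the form $Yw$, where $Y=\eta^{-1/(K-1)}$ and the $K-1$ values of $w$ tend to the $(K-1)$th roots of $-\ell_j$. For small $\tau$ all $mK$ eigenvalues are distinct, and $\Delta\ne0$ because $\wt S_b(\theta)\to1$.

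Write $u^{(j)}_r(\zeta)=\U_r\widehat\xi$. For $r<b$ this is $v_r^{(j)}$. By \eqref{ub} and \eqref{light}, $u^{(j)}_b(\zeta_j)=(\tau\ell_j)^b(\beta_b+o(1))$. At a large root, \eqref{Ub} and $\theta\bx(n)=O(1)$ give $u^{(j)}_b(\zeta)=O(1/Y)=o(\tau^b)$. A vector $(t_r)$ in the left kernel of $\R_1$ satisfies
\begin{equation}\label{e1}
\sum_rt_r\,u^{(j)}_r(\zeta)=0
\end{equation}
for every $j$ and every root $\zeta$ of phase $j$. A vector in the left kernel of $\R_2$ satisfies in addition
\begin{equation}\label{e2}
\sum_rt_r\,\zeta^{r-a}u^{(j)}_r(\zeta)=0 .
\end{equation}
If $K\ge2$, take $j=1$ and subtract \eqref{e1} at a large root from \eqref{e1} at $\zeta_1$. The result is $t_b\tau^b(\beta_b+o(1))=0$, so $t_b=0$. For every $K$, the remaining unknowns have consecutive indices starting at $a$. By \eqref{kappa}, there are at most $m$ of them if $i=1$, and at most $m(K+1)$ if $i=2$. Rescale them by $t'_r=\beta_r\tau^rt_r$ for $r>a$.

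\emph{Case 1: $i=1$.} The coefficient matrix of the equations \eqref{e1} at $\zeta_1,\dots,\zeta_m$ tends to the matrix with rows $(1,\ell_j^{a+1},\ell_j^{a+2},\dots)$. This has full column rank, since a nonzero real polynomial with at most $m$ terms has fewer than $m$ positive zeros by Descartes' rule. So all $t_r$ vanish when $\tau$ is small.

\emph{Case 2: $i=2$.} Equation \eqref{e2} at $\zeta_1=0$ gives $t_a=0$. There remain $q\le(2m-1)+m(K-1)$ unknowns. Use \eqref{e1} at each $\zeta_j$, and \eqref{e2}, multiplied by $\zeta^a$, at each nonzero root. These equations have the form
\[\sum_{r=a+1}^{a+q}t'_r\,(1+o(1))\,x^r=0,\]
with $x=\ell_j$ or $x=\ell_j\zeta$. Of these nodes $x$, exactly $2m-1$ are bounded, and they tend to $1,2,\dots,2m-1$. The other $m(K-1)$ nodes, divided by $Y$, have distinct nonzero limits.

If $q\le2m-1$, any $q$ bounded nodes give a determinant with a nonzero Vandermonde limit. Otherwise take all the bounded nodes and $q-2m+1$ large ones, and expand the determinant along the rows of the large nodes. The term that assigns the highest powers to these rows is a power of $Y$ times a product of two determinants with nonzero Vandermonde limits. Every other term is smaller by a factor $O(1/Y)$. So again all $t_r$ vanish when $\tau$ is small.

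\smallskip\noindent\textbf{Step 3: joining the phases.}
Fix such a $\tau$. Let $\mathbf J$ be the $m\times m$ matrix of ones, and put
\[\D^\varepsilon(z)=\D^\circ(z)+\varepsilon(1+z+\dots+z^K)\mathbf J-\varepsilon m(K+1)\I .\]
For small $\varepsilon>0$ this BMAP lies in $\Theta$, and its vector $\overline\bpi$ is uniform. Each separate queue has traffic intensity below $1$. So for a fixed $\gamma>1$ close to $1$, the function $\gamma^n$ satisfies a drift inequality uniformly in small $\varepsilon$, and the stationary distributions are tight. Along a sequence $\varepsilon\to0$ they converge in $\ell^1$ to a stationary distribution of the chain without switching. The $j$th component of the limit is $c_j$ times the stationary distribution of the $j$th queue, for some $c_j\ge0$.

Pass to the limit in \eqref{arb} at $z=y=1$. The left side is always $(1/m,\dots,1/m)$, and $\sigma\le1/\min_rs_r$. Hence every $c_j$ is positive. Multiplying the equations of phase $j$ by $c_j$ does not affect Step 2. By continuity, $(\D^\varepsilon,\theta)$ is $i$-regular for small $\varepsilon$ in the sequence.
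\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Let $k\le\kappa_i$. Multiply the last row of $\R_i$ by $\Delta$ to clear the inverse in $\U_b$. Let $F$ be the product of $\Delta$, the discriminant of the characteristic polynomial of $\Z$, the sum of the squared $k\times k$ minors of the modified $\R_i$, and a sufficiently high power of $\det\D_K$. By Lemma \ref{lem4}, $F$ is real-analytic on the connected set $\Theta\times(0,\infty)$. It is nonzero exactly at the $i$-regular pairs.

Let $\Theta_0$ be the open set of BMAPs for which $F$ does not vanish identically in $\theta$. By Lemma \ref{lem5}, its complement lies in the zero set of a nonzero analytic function $F(\cdot,\theta_0)$. So $\Theta_0$ is dense and has full measure. If both values of $i$ apply, we intersect the two sets. For a BMAP in $\Theta_0$, all but countably many $\theta>0$ give $i$-regular pairs.

Let $S'$ be a meromorphic family with the same data as $S$. By Lemma \ref{lem1}, \eqref{Q} holds, and so does \eqref{L} if $i=2$. Each transform involved is a quotient $f/g$ of entire functions without common zeros. Its value $f(-\D(z))g(-\D(z))^{-1}$ is meromorphic in $z\in\mathbb C$, and by \eqref{ub} so is $\bu_b(z)$. Thus \eqref{ub} and our identities remain valid outside a countable set of $z$, in which we include the zeros of each $\det g(-\D(z))$. Any given $z$ is an eigenvalue of $\Z$ for at most $m$ values of $\theta$.

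For all but countably many $\theta>0$, we may therefore evaluate the identities at every eigenvalue $\zeta$ and multiply by $\xi$. We have $\wt\delta_r(-\D(\zeta))\xi=\wt\delta_r(\theta)\xi$, and the vectors $\widehat\xi$ form a basis. This gives
\begin{equation}\label{ker}
\big(\wt\delta_a(\theta),\dots,\wt\delta_b(\theta)\big)\R_i=\mathbf 0 .
\end{equation}
As $\R_i$ has rank $k$, every $\wt\delta_r(\theta)$ vanishes for these $\theta$. Hence $S'=S$.

For the last assertion, consider the BMAPs of $\Theta_0$ close to $\lambda(z^K-1)\I$, where $0<\lambda<b/(Ks_b)$. They form a nonempty open set. For $\theta$ in an interval around $\lambda$, all eigenvalues of $\Z$ lie in $|z|<1$. Then \eqref{ker} follows without any continuation, for an arbitrary family $S'$. So every $\wt\delta_r$ vanishes on that interval, and again $S'=S$.\qed

\medskip
Combining Theorems \ref{thm1} and \ref{thm2} gives the exact threshold.

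\begin{corollary}
Fix PH service time distributions. For almost every BMAP in $\Theta$, the queue length, system length and server content marginals at departure and arbitrary epochs determine the joint distribution among meromorphic families if and only if $b-a+1\le\kappa_2$. Without the system length marginals, the condition is $b-a+1\le\kappa_1$.
\end{corollary}

\begin{remark}
The phase need not be observed in Theorem \ref{thm2}(b) if $\be,\D_1\be,\dots,\D_K\be$ span $\mathbb R^m$. An arriving group of size $i$ sees a distribution whose generating function is $\bPi(z,y)\D_i\be/(\overline\bpi\D_i\be)$. So the scalar queue and system length distributions, taken at arbitrary epoch and as seen by the groups of each size, determine $\bPi(z,1)$ and $\bPi(z,z)$. By \eqref{start}--\eqref{arb}, the coefficient of $z^n$ in $\bPi(z,1)\D(z)$ is $\sigma(\bv_n-\bv_{n+b})$ for $n\ge a$, and telescoping gives every $\sigma\bv_n$. The first $a$ coefficients of $\bPi(z,z)$ give $\sigma\X$. Then \eqref{start} and normalization give $\bPsi^+$.
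\end{remark}

\section{Distance between the joint distributions of twins}\label{sec6}
The twins of Theorem \ref{thm1} are small perturbations of one another, so one might hope to recover the joint distribution approximately. We show that this also fails in general. Let $d^+$ and $d$ be the total variation distances (half the $\ell^1$ distances) between two joint distributions of queue and server content at departure and arbitrary epoch, respectively. In these distances the phase is summed out.

\begin{theorem}\label{thm3}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Let $\D(z)$ be rational and $b-a>m+h$. For every $S_b$ with $\rho<1$, there are twins that both use $S_b$ and have $d\ge1-\rho-\varepsilon$.
\item[(b)] Let arrivals be Poisson, and fix $a$ and $\rho\in(0,1)$. For all sufficiently large $b$ and every $S_b$ with traffic intensity $\rho$, there are twins that both use $S_b$ and have $d^+\ge1-\varepsilon$ and $d\ge1-\varepsilon$.
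\end{enumerate}
\end{theorem}

By the triangle inequality, any estimate of the joint distribution that uses only the BMAP and the marginals is wrong by at least half of these distances for one of the twins.

Both constructions exchange a regular service time for a very irregular one of the same mean. Given $\eta>0$, choose smooth probability densities $g_1,g_2$ of mean $1$, with disjoint compact supports in $(0,\infty)$, such that $g=g_1-g_2$ and $\overline g(x)=\int_x^\infty g$ satisfy
\begin{equation}\label{g}
\int_0^\infty|g|=2,\qquad\int_0^\infty|\overline g|\ge2-2\eta .
\end{equation}
For this, take the point mass at $1$ and the two-point law of mean $1$ that has mass $1-p$ at $p$. Their tail functions are at $L^1$ distance at least $2-4p$. Take $p$ small and convolve both laws with a narrow symmetric smooth kernel. The transform $\wt g$ is entire and divisible by $\theta^2$.

\begin{lemma}\label{lem6}
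As $L\to\infty$, let nonnegative row vectors $\mathbf w_L$ tend to $\mathbf w$. Let continuous functions $\phi_L$ on $[0,\infty)$, supported in a fixed bounded interval, tend uniformly to $\phi$. Then
\[\liminf_{L\to\infty}\sum_{n}\Big|\int_0^\infty\mathbf w_L\bP(n,Lx)\be\,\phi_L(x)\,dx\Big|\ge\mathbf w\be\int_0^\infty|\phi| .\]
\end{lemma}
\begin{proof}
Let $f$ be continuous with $|f|\le1$. The law of large numbers for the BMAP gives $\sum_nf(n/(\lambda^*L))\bP(n,Lx)\be\to f(x)\be$. By dominated convergence, the lower limit is at least $\mathbf w\be\int f\phi$. Take the supremum over $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}(a)}
Keep $S_b$ fixed. Put $\omega=\sum_{n<b}\bpsi^+(n)\be$, $\widehat\bv_r=\bv_r/\omega$ for $r<b$, and $\widehat\bx(n)=\bx(n)/\omega$. These vectors are fixed linear functions of the stationary distribution of the embedded chain watched on the levels below $b$. That finite chain is irreducible, and each of its transitions involves at most one partial service. Hence $\widehat\bv_r$ and $\widehat\bx(n)$ are continuous in $S_a,\dots,S_{b-1}$ with respect to total variation.

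The relations of degree at most $mb$ with $p_b=0$ form the kernel of a finite matrix that depends linearly on the $\widehat\bv_r$. This kernel is nonzero by Lemma \ref{lem3}. Choose a family $S^\circ$ for which its dimension is smallest. The dimension is then the same for all nearby families, so the orthogonal projection onto the kernel is continuous at $S^\circ$. Take a nonzero relation $p^\circ$ in the kernel for $S^\circ$. Since $\D(z)$ is invertible, we may divide $p^\circ$ by a power of $\theta$ and assume that the numbers $c_r=p^\circ_r(0)$ are not all zero. None of these choices depends on $\eta$.

Put $\chi_1(\theta)=\chi(\theta)/(\theta\chi'(0))$, so that $\chi_1(0)=1$. Let $C$ exceed the absolute values of all coefficients of the polynomials $p_r^\circ\chi_1$. For $r<b$ and large $L$, define
\begin{align*}
G_r(x)&=(|c_r|+\eta)\big(g_1(x)+g_2(x)\big)+\frac CL\sum_{i=1}^{mb+m}|g^{(i)}(x)|,\\
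S_r(dt)&=\Big(1-L^{-1/2}\int G_r\Big)S^\circ_r(dt)+L^{-3/2}G_r(t/L)\,dt .
\end{align*}
Thus $S$ adds to $S^\circ$ rare services with length of order $L$. As $L\to\infty$, it tends to $S^\circ$ in total variation, so it has a relation $p$ that tends to $p^\circ$. Put $\delta_b=0$ and
\[\wt\delta_r(\theta)=L^{-1/2}p_r(\theta)\chi_1(\theta)\,\wt g(L\theta),\qquad r<b .\]
The density of $\delta_r$ is $L^{-3/2}\phi_r(t/L)$, where $\phi_r=(p_r\chi_1)\big(L^{-1}\tfrac d{dx}\big)g$. We have $\phi_r\to c_rg$ uniformly, and $|\phi_r|\le G_r$ for large $L$. So $S+\delta$ and $S-\delta$ are families. They share the vectors $\bu_r$ of $S$ by Lemma \ref{lem1}, and they are twins by Lemma \ref{lem2}.

By \eqref{arb}, their probabilities of $n$ customers waiting and $r<b$ in service differ by
\[2\sigma\omega L^{1/2}\int_0^\infty\widehat\bv_r\bP(n,Lx)\be\,\Big(\int_x^\infty\phi_r\Big)dx .\]
Put $w_r=\widehat\bv^\circ_r\be>0$. Lemma \ref{lem6} and \eqref{g} give
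\[d\ge2\sigma\omega L^{1/2}\Big((1-\eta)\sum_{r<b}w_r|c_r|-o(1)\Big).\]
The fraction of time spent on partial batches is
\[B=\sigma\sum_{r<b}s_r\bv_r\be=2\sigma\omega L^{1/2}\Big(\sum_{r<b}w_r(|c_r|+\eta)+o(1)\Big).\]
Since $B\le1$, we have $\sigma\omega\to0$, so the idle probability $\sigma\omega\sum_{n<a}\widehat\bx(n)\be$ tends to zero. Full batches start at rate at most $\lambda^*/b$, and so they occupy at most a fraction $\rho$ of the time. Therefore $\liminf B\ge1-\rho$, and
\[\liminf_{L\to\infty}d\ge(1-\rho)(1-\eta)\,\frac{\sum_{r<b}w_r|c_r|}{\sum_{r<b}w_r(|c_r|+\eta)} .\]
The right side tends to $1-\rho$ as $\eta\to0$.\qed

\subsection{Proof of Theorem \ref{thm3}(b)}
Take arrival rate $1$, so that $-\D(z)=1-z$ and $\chi(\theta)=\theta$. Put $M_L=2+L^{-1}\int|g'|$. Give every $S_r$ with $r<b$ the density $L^{-1}G(t/L)$, where
\[G=(g_1+g_2+L^{-1}|g'|)/M_L .\]
Let $q_n$ be the probability of $n$ arrivals during such a service. A Poisson law of mean $t$ is unimodal, with largest probability $O(t^{-1/2})$. Hence $\max_nq_n$ and $\sum_n|q_{n+1}-q_n|$ are $O(L^{-1/2})$.

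A run of full batches starts when a partial service ends with $n\ge b$ customers waiting. Each full service changes the nonnegative queue length by $-b(1-\rho)$ on average. By optional stopping, the mean number of batches in the run is at most $n/(b(1-\rho))$. Thus
\[b\,u_b(1)\le\frac1{1-\rho}\sum_{n\ge b}nq_n .\]
Choose $b_0(L)$ so that the right side is at most $1/L$ for $b\ge b_0(L)$. The following limits, as $L\to\infty$, are uniform in such $b$ and in $S_b$. The distribution $\psi^+$ is within $u_b(1)$ of $(q_n)$ in total variation. Also $v_a=\sum_{n\le a}\psi^+(n)$, $v_r=\psi^+(r)$ for $r>a$, $X(1)\le a$ and $s_b=\rho b$. Therefore
\[\sum_{r<b}v_r\to1,\qquad\max_{r<b}v_r\to0,\qquad\sum_{r=a}^{b-2}|v_{r+1}-v_r|\to0,\qquad\sigma L\to1 .\]

Split $a,\dots,b-1$ into blocks of four consecutive sizes, leaving at most three sizes over. Let $c_{\mathcal B}$ be the minimum of $v_r$ on the block $\mathcal B$. The limits above give $\sum_{\mathcal B}4c_{\mathcal B}\to1$. On $\mathcal B=\{r,\dots,r+3\}$ define
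\[\big(v_{r+i}\,\wt\delta_{r+i}(\theta)\big)_{i=0}^3=\frac{c_{\mathcal B}\,\wt g(L\theta)}{M_L}\,\big(1-\theta,\,-1,\,-(1-\theta),\,1\big),\]
and set all other $\delta_r$ equal to zero. At $\theta=1-z$ the last vector is $(z,-1,-z,1)$. Its scalar products with $(1,1,1,1)$ and $(1,z,z^2,z^3)$ vanish, so \eqref{Q} and \eqref{L} hold.

Up to sign, the density of $v_r\delta_r$ for $r\in\mathcal B$ is $c_{\mathcal B}\phi(t/L)/(LM_L)$, where $\phi$ is $g$ or $g-g'/L$. Hence $|\delta_r|\le S_r$, and $S+\delta$ and $S-\delta$ are twins as before. Applying Lemma \ref{lem6} and \eqref{g} to \eqref{dep} and \eqref{arb}, we obtain
\[d^+\ge(1-o(1))\sum_{\mathcal B}4c_{\mathcal B},\qquad d\ge(1-\eta-o(1))\,\sigma L\sum_{\mathcal B}4c_{\mathcal B} .\]
Take $\eta<\varepsilon$ and then $L$ large.\qed

\section{Numerical examples}\label{sec7}
For Poisson arrivals $\kappa_2=2$, so the smallest case of Theorem \ref{thm1} that gives twins is $(a,b)=(1,3)$. Take arrival rate $1$ and exponential service of rate $8/7$ for every batch size, so that $\rho=7/24$. Substitution in \eqref{dep} confirms that
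\[\Psi^+(z)=\frac1{2-z},\qquad u_1=\frac34,\qquad u_2=\frac18,\qquad u_3(z)=\frac1{8(2-z)},\qquad\sigma=\frac8{11}.\]
A relation is $p=\big((1-\theta)/6,\ \theta-2,\ 1+\theta\big)$. Taking $\wt\delta_r=p_r\theta^2/(10(\theta+2)^4)$ gives the service time densities
\begin{align*}
f_1(t)&=\tfrac87e^{-8t/7}+\tfrac1{60}e^{-2t}\big(-1+7t-8t^2+2t^3\big),\\
f_2(t)&=\tfrac87e^{-8t/7}+\tfrac1{10}e^{-2t}\big(1-8t+10t^2-\tfrac83t^3\big),\\
f_3(t)&=\tfrac87e^{-8t/7}+\tfrac1{10}e^{-2t}\big(1-5t+4t^2-\tfrac23t^3\big).
\end{align*}
They are positive, because $t^ie^{-6t/7}$ is at most $0.43$, $0.74$ and $2.14$ for $i=1,2,3$. The bivariate generating functions at departure and arbitrary epoch change by
\[\frac{y(y-1)(y-z)(1-z)^2}{80(3-z)^4}\qquad\text{and}\qquad-\frac{y(y-1)(y-z)(1-z)}{110(3-z)^4}.\]
Both expressions vanish at $y=1$, at $y=z$ and at $z=1$. So the three marginals cannot even reveal whether service depends on the batch size. Table \ref{tab} displays the first departure epoch probabilities.

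\begin{table}[h!]
\centering
\caption{Joint probabilities $\pi^+(n,r)$ of queue and server content at departure epoch for the $M/M^{(1,3)}/1$ queue and its PH twin}\label{tab}
\medskip
\begin{tabular}{|c|ccc|ccc|c|}\hline
&\multicolumn{3}{c|}{exponential service}&\multicolumn{3}{c|}{twin}&\\\hline
$n$&$r=1$&$r=2$&$r=3$&$r=1$&$r=2$&$r=3$&$\psi^+(n)$\\\hline
0&0.400000&0.066667&0.033333&0.400000&0.066512&0.033488&0.500\\
1&0.186667&0.031111&0.032222&0.186821&0.031060&0.032119&0.250\\
2&0.087111&0.014519&0.023370&0.087008&0.014707&0.023285&0.125\\\hline
\end{tabular}
\end{table}

As a second illustration, the PH example in \cite[Section 8]{PG} has $m=3$, $K=3$ and $(a,b)=(7,13)$. Here $k=7>\kappa_1=4$. By Theorem \ref{thm1}, another PH family has exactly the same queue length and server content distributions, phase by phase, and a different joint distribution.

\section{Conclusion}
We have found how far the bivariate analysis of the $BMAP/G^{(a,b)}_n/1$ queue can be replaced by its three phase-resolved marginals. For PH service and almost every BMAP, they determine the joint distribution among meromorphic families exactly when there are at most $2m$ batch sizes (single arrivals) or at most $m(K+1)+1$ batch sizes (groups of up to $K\ge2$ customers). Above these thresholds every PH family has a twin. When $b-a>m(K+1)$, general service times can also make the joint distributions of twins almost singular at arbitrary epoch, provided that $\rho$ is small. The uniqueness theorem concerns exact distributions and gives no bound on the sensitivity to errors in the data. We have not determined the exact threshold when $m\ge2$ and only the three phase-summed marginals are available, although Theorem \ref{thm1} shows that it cannot exceed $\kappa_2$.

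\end{document}
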